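\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{Tight and Dimension-Free Bounds for\\ Private Optimization with Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider differentially private maximization of a Lipschitz function under $m$ linear constraints whose right-hand sides are private and which must hold with probability 1. Mu\~noz Medina, Syed, Vassilvitskii and Vitercik bounded the loss in terms of the $\ell_1$-sensitivity of the right-hand side. Their bound grows with $m$, while their lower bound, proved for diagonal matrices, does not. We remove this growth and prove a matching lower bound for every constraint matrix. For diagonal matrices we also find the leading constant. We then show that the same loss, up to an absolute constant, is attainable in terms of the $\ell_2$-sensitivity, which can be $\sqrt m$ times smaller. More generally, we determine the optimal loss under $\ell_p$-sensitivity up to absolute constants, for every matrix when $p\le2$ and for every matrix with linearly independent rows when $2<p\le\infty$. The results hold for all $\epsilon>0$ and $\delta\in(0,1/2]$.
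\end{abstract}

\section{Introduction}

The solution of an allocation problem can reveal the capacities and demands from which it was computed. Differential privacy~\cite{DMNS06} limits this leakage by randomizing the solution. A randomized allocation is of little use, however, if it assigns resources that do not exist.

Mu\~noz Medina et al.~\cite{MSVV21} formalized the difficulty as follows. We wish to maximize $g(x)$ subject to $Ax\le b(D)$, where $g$ and $A\in\R^{m\times n}$ are public and $b(D)$ depends on a private database $D$. The released point must be $(\epsilon,\delta)$-differentially private and feasible with probability 1. We call such a mechanism \emph{safe}. Its \emph{loss} is the optimal value minus the value of the released point.

For example, suppose that households lend battery capacity to a grid operator, who schedules loads over $m$ periods. There is one capacity constraint per period, and one household can affect all of them. The known guarantee then pays for $m$ twice: through the $\ell_1$-norm of the household's contribution, and through a union bound over the constraints. The known lower bound does not show that either payment is needed, and it covers only diagonal matrices. We therefore ask:

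\smallskip
\emph{For a given constraint matrix, how much objective value must a safe mechanism give up?}

\subsection{Results overview}

Throughout, $\epsilon>0$, $\delta\in(0,1/2]$, and
\[
\lambda=\ln\Big(1+\frac{e^\epsilon-1}{2\delta}\Big),\qquad t=\frac{\lambda}{\epsilon}\ge1,\qquad T=\lfloor t\rfloor .
\]
The objective is $L$-Lipschitz, $\Delta_p$ is the $\ell_p$-sensitivity of $b$, and $\alpha(A)$ is the condition number of the linear system (Section~\ref{sec:multi}). The mechanism of~\cite{MSVV21} has loss at most
\begin{equation}\label{eq:old}
\frac{2L\Delta_1\alpha(A)}{\epsilon}\ln\Big(1+\frac{m(e^\epsilon-1)}{\delta}\Big).
\end{equation}
The same paper proves a lower bound of $\frac t4L\Delta_1\alpha(A)$ for positive diagonal $A$, with the Lipschitz constant measured in the $\ell_1$-norm. The ratio of the two bounds has order $\ln m$ for fixed $\epsilon$ and $\delta$, and it tends to $16m$ as $\epsilon\to0$. Our first result removes $m$ from~\eqref{eq:old} and allows $\Delta_2$ in place of $\Delta_1$.

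\begin{theorem}[Simplified upper bound]
If some point is feasible for all databases, there is a safe mechanism whose loss is, with probability 1, at most
\[
2t\cdot L\cdot\alpha(A)\cdot\min\{\Delta_1,\,36\Delta_2\}.
\]
\end{theorem}

Our second result shows that no matrix admits a better guarantee, apart from the constant.

\begin{theorem}[Simplified lower bound]
For every matrix $A$, every $p\in[1,\infty]$ and all $L,\Delta>0$, there is a linear program with $\Delta_p=\Delta$ and an $L$-Lipschitz objective on which every safe mechanism has, for some database, expected loss at least
\[
\big(\lfloor t\rfloor-\tfrac12\big)\cdot L\cdot\alpha(A)\cdot\Delta .
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the full statements. For $1\le p\le2$, the optimal loss is thus $\Theta(tL\Delta_p\alpha(A))$ for every matrix. For $p=1$, the ratio of the bounds tends to 2 as $t\to\infty$, and neither leading constant can be improved (Examples~\ref{ex:diag} and~\ref{ex:one}).

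\paragraph{Individuals who affect many constraints.}
For $2<p\le\infty$ a second condition number $\beta_p(A)\le m^{1/2-1/p}\alpha(A)$ enters, and different constraints should be tightened by different amounts. When the rows of $A$ are linearly independent, we prove that the optimal loss is
\begin{equation}\label{eq:rate}
\Theta\left(tL\Delta_p\Big(\alpha(A)+\frac{\beta_p(A)}{\sqrt{1+\lambda}}\Big)\right).
\end{equation}
The constants are absolute, and in particular independent of $p$. This can be smaller than~\eqref{eq:old} by a factor of order $m$ or more (Example~\ref{ex:dense}). For other matrices the lower bound still holds, and the upper bound holds with a convex relaxation of $\beta_p(A)$.

\paragraph{Individual instances.}
For concave objectives we also give a lower bound that involves no worst case over $g$ or $D$. Suppose, for instance, that $b(D)$ is a histogram whose counts are all at least $2T-1$. Our mechanism always attains the optimal value of the program with each count lowered by $2t$. No safe mechanism beats, in expectation, the program with each count lowered by $T-\frac12$ (Theorem~\ref{thm:instance}).

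\subsection{Additional related research}

\paragraph{Optimization with private constraints.}
We use the scheme of~\cite{MSVV21}: tighten the constraints by a bounded random amount, then solve the tightened problem. Benvenuti et al.~\cite{BBDH24,BBDH25} extend that scheme to a private matrix and a private objective. Their treatment of the right-hand side~\cite[Lemma 3.4]{BBDH25} keeps both $\Delta_1$ and the factor $m$ in~\eqref{eq:old}, which is the best earlier bound we know of for our problem. Hsu et al.~\cite{HRRU14} and more recent work such as~\cite{ENNV26} allow some constraints to be violated.

\paragraph{Truncated and one-sided noise.}
Geng et al.~\cite{GDGK20} analyze truncated Laplace noise in one dimension, and Case et al.~\cite{CHM21} study noise of a fixed sign. Our bound in terms of $\Delta_1$ is an elementary sharpening of the union bound in~\cite{MSVV21}. Our bound on the slack of a single constraint refines the induction in~\cite{MSVV21} by also applying privacy to complementary events, as Desfontaines et al.~\cite{DVGM22} do for partition selection.

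\paragraph{Answering many queries.}
For $m$ queries of sensitivity 1 and $\epsilon\le1$, Dagan and Kur~\cite{DK22} obtain maximum error $O(\sqrt{m\ln(1/\delta)}/\epsilon)$ with probability 1 when $\delta$ is not too small. Ghazi et al.~\cite{GKM21} obtain it in expectation for all $\delta$. This setting corresponds to $p=\infty$ with all constraints tightened equally, and~\cite{DK22} is the closest precedent for our bounds with $p>1$. We take from it the use of smooth bounded noise, analyzed through sums of logarithmic derivatives. Its proof includes a union bound over the coordinates. We avoid that step by differentiating along the shift (compare~\cite{KHP15} for pure privacy) and bounding a single moment. For $p>4$ our noise has a shared random truncation radius, an idea related to the norm-based noise of~\cite{HT10,SU16}.

\paragraph{Fingerprinting.}
The lower bound for the second term of~\eqref{eq:rate} is a weighted correlation attack in the style of~\cite{BUV14,DSSUV15}. Amplifying such attacks by group privacy is due to Steinke and Ullman~\cite{SU16}, who treat $p=\infty$ with equal weights. We also use an averaging step similar to that of Bhaskara et al.~\cite{BDKT12}.

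\section{Differential privacy definition}

A database is a finite subset of a domain $\mathcal X$. We write $D\sim D'$ if one is obtained from the other by adding a record. A mechanism $\mu$ is \emph{$(\epsilon,\delta)$-differentially private} if $\Pr[\mu(D)\in E]\le e^\epsilon\Pr[\mu(D')\in E]+\delta$ for all $D\sim D'$ and all Borel sets $E$. By induction, databases joined by a chain of $j$ neighboring pairs satisfy
\begin{equation}\label{eq:group}
\Pr[\mu(D)\in E]\le e^{j\epsilon}\Pr[\mu(D')\in E]+\delta_j,
\qquad\text{where }\delta_j=\delta\,\frac{e^{j\epsilon}-1}{e^\epsilon-1}.
\end{equation}
Our parameters satisfy $e^{T\epsilon}\le e^\lambda$, $\delta_T\le\frac12$ and $T-\frac12\ge\frac t4$. The $\ell_p$-sensitivity of $b$ is $\Delta_p=\sup_{D\sim D'}\|b(D)-b(D')\|_p$, which we take to be positive and finite.

\section{Multi-dimensional optimization}\label{sec:multi}

Fix any norm $\|\cdot\|$ on $\R^n$, with dual norm $\|\cdot\|_*$, and let $g$ be $L$-Lipschitz in this norm. Let $a_1,\dots,a_m$ be the rows of $A$. Zero rows play no role, so we assume there are none. Write
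\[
\OPT(b)=\max\{g(x):Ax\le b\},
\]
with value $-\infty$ if the program is infeasible. We assume that the feasible programs we solve attain their maxima, and we fix a measurable choice of maximizer. The following assumption is taken from~\cite{MSVV21}.

\begin{assumption}\label{as:common}
There is a point $x_0$ with $Ax_0\le b(D)$ for every database $D$.
\end{assumption}

Each of our mechanisms is specified by \emph{margins} $s_1,\dots,s_m>0$ and a random vector $\eta\in\prod_i[-s_i,s_i]$, neither depending on $D$. With $b_i^*=\inf_Db(D)_i$, it computes
\begin{equation}\label{eq:mech}
\bar b_i=\max\{b(D)_i-s_i+\eta_i,\ b_i^*\}
\end{equation}
and releases a maximizer $x(D)$ of $g$ subject to $Ax\le\bar b$. The task is to make the margins small. For $2<p\le\infty$, put $\kappa=\frac12-\frac1p$. The next theorem is proved in Appendix~\ref{app:privacy}.

\begin{theorem}\label{thm:private}
The map $D\mapsto b(D)+\eta$ is $(\epsilon,\delta)$-differentially private in each of the following cases.
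\begin{enumerate}
\item[(a)] All margins equal $s=t\Delta_1$, and the $\eta_i$ are independent with density proportional to $e^{-\epsilon|x|/\Delta_1}$ on $[-s,s]$.
\item[(b)] All margins equal $s=36t\Delta_2$, and the $\eta_i$ are independent with density proportional to $\cos^{2N}(\frac{\pi x}{2s})$ on $[-s,s]$. Here $N$ is the least even integer with $N\ge1+\lambda$.
\item[(c)] We are given $p\in(2,\infty]$ and positive weights $\omega_1,\dots,\omega_m$ that sum to 1, and $\eta$ has the distribution constructed in Appendix~\ref{app:privacy}. Its margins satisfy, for an absolute constant $C_0$,
\[
s_i\le C_0\,t\Delta_p\Big(1+\frac{\omega_i^{-\kappa}}{\sqrt{1+\lambda}}\Big).
\]
\end{enumerate}
\end{theorem}

Under Assumption~\ref{as:common} we have $Ax_0\le b^*\le\bar b\le b(D)$. Hence the tightened program is feasible, and its solution satisfies the original constraints. That solution is a function of $b(D)+\eta$, which gives the following.

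\begin{cor}
Under Assumption~\ref{as:common}, the mechanism $D\mapsto x(D)$ is safe in all three cases.
\end{cor}

To bound the loss, we use the compact set of multipliers
\[
U=\big\{u\in\R^m_{\ge0}:\ \|A^\top u\|_*\le1\text{ and the rows }a_i\text{ with }u_i>0\text{ are linearly independent}\big\}.
\]
For $p>2$, let $\gamma=1/(1+\kappa)\in[\frac23,1)$ and $\|u\|_\gamma=(\sum_iu_i^\gamma)^{1/\gamma}$. Define
\[
\alpha(A)=\max_{u\in U}\|u\|_1,\qquad
\beta_p(A)=\max_{u\in U}\|u\|_\gamma,\qquad
\bar\beta_p(A)=\max_{u\in\conv U}\|u\|_\gamma .
\]
The condition number in~\cite{MSVV21} is $\inf_{r\ge1}m^{1/r}\max_{u\in U}\|u\|_{r^*}$, where $r^*$ is the conjugate exponent. It equals our $\alpha(A)$, because $\|u\|_1\le m^{1/r}\|u\|_{r^*}$ with equality at $r=\infty$. H\"older's inequality also gives $\beta_p(A)\le\bar\beta_p(A)\le m^\kappa\alpha(A)$. If the rows of $A$ are linearly independent, then $U$ is convex and $\beta_p(A)=\bar\beta_p(A)$.

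We need the error bound of Hoffman~\cite{Hoffman52} and Li~\cite{Li93} in a form that allows unequal margins. We include the standard proof.

\begin{lemma}\label{lem:hoffman}
If $\bar b\le b$ and $P=\{x:Ax\le\bar b\}$ is nonempty, then
\[
\OPT(b)-\OPT(\bar b)\le L\max_{u\in U}\langle u,b-\bar b\rangle .
\]
\end{lemma}

\begin{proof}
Let $x^*$ attain $\OPT(b)$, and let $\bar x$ be a nearest point of $P$ to $x^*$. By the optimality condition for $\bar x$, the normal cone of $P$ at $\bar x$ contains a vector $z$ with $\|z\|_*\le1$ and $\langle z,x^*-\bar x\rangle=\|x^*-\bar x\|$. This cone is generated by the rows that are tight at $\bar x$. By Carath\'eodory's theorem, $z=A^\top u$ for some $u\ge0$ supported on linearly independent tight rows. Thus $u\in U$, and
\[
g(x^*)-g(\bar x)\le L\|x^*-\bar x\|=L\langle u,Ax^*-\bar b\rangle\le L\langle u,b-\bar b\rangle.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
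Suppose Assumption~\ref{as:common} holds. For each of the following bounds, there is a safe mechanism whose loss obeys it with probability 1 on every database:
\begin{enumerate}
\item[(a)] $2tL\Delta_1\alpha(A)$;
\item[(b)] $72\,tL\Delta_p\alpha(A)$, for $1\le p\le2$;
\item[(c)] $2C_0\,tL\Delta_p\big(\alpha(A)+\bar\beta_p(A)/\sqrt{1+\lambda}\big)$, for $2<p\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:mech} and Lemma~\ref{lem:hoffman},
\begin{equation}\label{eq:loss}
\OPT(b(D))-g(x(D))\le L\max_{u\in U}\sum_iu_i(s_i-\eta_i)\le2L\max_{u\in U}\sum_iu_is_i .
\end{equation}
Parts (a) and (b) follow from Theorem~\ref{thm:private}, since $\Delta_2\le\Delta_p$ for $p\le2$.

For (c), write $\bar\beta=\bar\beta_p(A)$, and let $\hat u$ maximize $\sum_iu_i^\gamma$ over $\conv U$. This set contains a positive vector, because $e_i/\|a_i\|_*\in U$ for each $i$. Since $x^\gamma$ has infinite slope at zero, $\hat u$ is positive. Choose $\omega_i=(\hat u_i/\bar\beta)^\gamma$. First-order optimality gives $\sum_iu_i\hat u_i^{\gamma-1}\le\sum_i\hat u_i^\gamma=\bar\beta^\gamma$ for every $u\in U$. As $\gamma\kappa=1-\gamma$, we obtain
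\[
\sum_iu_i\omega_i^{-\kappa}=\bar\beta^{1-\gamma}\sum_iu_i\hat u_i^{\gamma-1}\le\bar\beta .
\]
Substituting the margins of Theorem~\ref{thm:private}(c) into~\eqref{eq:loss} proves (c).
\end{proof}

We turn to the lower bound. Its instances satisfy Assumption~\ref{as:common}, so Theorem~\ref{thm:upper} applies to them.

\begin{theorem}\label{thm:lower}
Fix any matrix $A$, any norm on $\R^n$, any $p\in[1,\infty]$ and any $L,\Delta>0$. For each bound below, there are an $L$-Lipschitz linear objective and a map $b$ with $\Delta_p=\Delta$ satisfying Assumption~\ref{as:common}, such that every safe mechanism has, on some database, expected loss at least
\begin{enumerate}
\item[(a)] $(T-\frac12)L\Delta\alpha(A)$;
\item[(b)] $c_0\,tL\Delta\big(\alpha(A)+\beta_p(A)/\sqrt{1+\lambda}\big)$, if $p>2$. Here $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
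For $u\in U$, take $g(x)=L\langle u,Ax\rangle$ and make the constraints outside the support of $u$ very loose. The other constraints are linearly independent, so they can all be tight at once. The loss is then exactly $L\sum_iu_i(b(D)_i-\langle a_i,x\rangle)$, a weighted sum of slacks. Lemma~\ref{lem:slack} shows that each slack in this sum has expectation at least $(T-\frac12)\Delta$, which gives (a). For (b), we add $T$ records that move these constraints in random directions. If the weighted slack is small, the output is correlated with the directions more strongly than~\eqref{eq:group} permits. Appendix~\ref{app:lower} contains the complete proof.
\end{proof}

The following examples compare the two theorems.

\begin{example}[Diagonal matrices]\label{ex:diag}
Let $A$ be diagonal with entries $d_i>0$, and let $\|\cdot\|$ be the $\ell_1$-norm. This is the setting of the lower bound in~\cite{MSVV21}. Here $U=\prod_i[0,1/d_i]$, so the first maximum in~\eqref{eq:loss} equals $\sum_i(s_i-\eta_i)/d_i$. In case (a) of Theorem~\ref{thm:private}, its expectation is $t\Delta_1\alpha(A)$. The optimal worst-case expected loss therefore lies between
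\[
\big(\lfloor t\rfloor-\tfrac12\big)L\Delta_1\alpha(A)\qquad\text{and}\qquad tL\Delta_1\alpha(A).
\]
The ratio tends to 1 as $t\to\infty$, uniformly in $m$ and $A$.
\end{example}

\begin{example}[A single constraint]\label{ex:one}
Let $m=1$. On the instance of Theorem~\ref{thm:lower}(a), Lemma~\ref{lem:slack} shows that every safe mechanism loses at least $(2T-1)L\Delta_1\alpha(A)$ with positive probability. So the constant 2 in Theorem~\ref{thm:upper}(a) is optimal for a guarantee that holds with probability 1.
\end{example}

\begin{example}[Dense contributions]\label{ex:dense}
In Example~\ref{ex:diag}, suppose one record can change every coordinate of $b$ by 1, so that $\Delta_\infty=1$ and $\Delta_1=m$. We have $\alpha(A)=\sum_id_i^{-1}$ and $\beta_\infty(A)=(\sum_id_i^{-2/3})^{3/2}$. If $A$ is the identity, the optimal loss is $\Theta(tL(m+m^{3/2}/\sqrt{1+\lambda}))$, whereas~\eqref{eq:old} exceeds $tLm^2$. If $d_i=i^2$, it is $\Theta(tL)$, whereas~\eqref{eq:old} exceeds $tLm$.
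\end{example}

Finally, we give the comparison on individual instances. Let $\mathbf 1_{\mathrm{priv}}\in\{0,1\}^m$ indicate the coordinates of $b$ that are not constant over databases. Call $D$ \emph{$\Delta$-deep in coordinate $i$} if there is a chain $D=D^0\sim D^1\sim\dots\sim D^{2T-1}$ with $b(D^j)_i\le b(D)_i-j\Delta$ for all $j$.

\begin{theorem}\label{thm:instance}
Suppose Assumption~\ref{as:common} holds, $g$ is concave, and $D$ is $\Delta$-deep in every nonconstant coordinate. Every safe mechanism $\mu$ whose output on $D$ has a finite mean satisfies
\[
\E[g(\mu(D))]\le\OPT\big(b(D)-(T-\tfrac12)\Delta\,\mathbf 1_{\mathrm{priv}}\big).
\]
Of the mechanisms in Theorem~\ref{thm:private}(a) and (b), the one with the smaller margin satisfies, with probability 1,
\[
g(x(D))\ge\OPT\big(b(D)-2t\min\{\Delta_1,36\Delta_2\}\,\mathbf 1_{\mathrm{priv}}\big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slack} and feasibility, $A\,\E[\mu(D)]\le b(D)-(T-\frac12)\Delta\mathbf 1_{\mathrm{priv}}$. Jensen's inequality gives the first claim. For the second, \eqref{eq:mech} lowers each coordinate by at most twice the margin. It leaves the constant coordinates unchanged, since they equal $b_i^*$.
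\end{proof}

\section{Conclusions}

Under $\ell_p$-sensitivity with $p\le2$, the optimal loss of a safe mechanism is $\Theta(tL\Delta_p\alpha(A))$ for every matrix, with no further dependence on the number of constraints. For $p>2$ it is given by~\eqref{eq:rate} when the rows are linearly independent. For $p>2$ and dependent rows, our bounds differ by the gap between $\beta_p(A)$ and $\bar\beta_p(A)$, and we leave this case open. We have not optimized the constants for $p>1$, and those for $p>2$ are large.

\appendix

\section{Omitted proofs from Section~\ref{sec:multi} about privacy}\label{app:privacy}

To prove Theorem~\ref{thm:private}, it suffices to show that
\begin{equation}\label{eq:shift}
\Pr[\eta+v\in E]\le e^\epsilon\Pr[\eta\in E]+\delta\qquad\text{for all Borel sets }E
\end{equation}
whenever $\|v\|_p\le\Delta_p$. We write $\|Z\|_{L^k}=(\E|Z|^k)^{1/k}$ and $x_+=\max\{x,0\}$, and $\mathrm B$ denotes the beta function.

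\begin{proof}[Proof of Theorem~\ref{thm:private}(a)]
On the cube $[-s,s]^m$, the density of $\eta+v$ is at most $e^{\epsilon\|v\|_1/\Delta_1}\le e^\epsilon$ times that of $\eta$. Since $|v_i|\le\Delta_1\le s$, the probability that $\eta+v$ lies outside the cube is at most
\[
\sum_i\Pr[\eta_i>s-|v_i|]=\sum_i\frac{e^{\epsilon|v_i|/\Delta_1}-1}{2(e^\lambda-1)}
\le\sum_i\frac{|v_i|}{\Delta_1}\cdot\frac{e^\epsilon-1}{2(e^\lambda-1)}\le\delta .
\]
The first inequality is convexity of the exponential.
\end{proof}

The other two parts use the following criterion.

\begin{lemma}\label{lem:score}
Let $\eta$ have a Lipschitz, compactly supported density $f$ on $\R^m$. Let $v\in\R^m$ and $Z=\partial_vf(\eta)/f(\eta)$. If $\|Z\|_{L^N}\le\frac{1+\lambda}{8t}$ for some $N\ge1+\lambda$, then~\eqref{eq:shift} holds.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:excess}
\E(t|Z|-\lambda)_+\le\frac{\lambda}{2(e^\lambda-1)} .
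\end{equation}
If $\lambda\ge1$, then $\|tZ\|_{L^N}\le\lambda/4$. The left side is then at most $\lambda\,\E|tZ/\lambda|^N\le\lambda4^{-N}\le\lambda e^{-\lambda}/4$. If $\lambda<1$, the left side is at most $\|tZ\|_{L^N}\le\frac14$, and the right side is at least $\frac1{2(e-1)}>\frac14$. Dividing~\eqref{eq:excess} by $t$ gives $\E(|Z|-\epsilon)_+\le\epsilon\delta/(e^\epsilon-1)$.

The function $P(r)=\int_Ef(x-rv)\,dx$ is Lipschitz. Also $\partial_vf=0$ almost everywhere on $\{f=0\}$. Hence, for almost every $r$,
\[
P'(r)\le\int_E|\partial_vf(x-rv)|\,dx
\le\epsilon P(r)+\int(|\partial_vf|-\epsilon f)_+
\le\epsilon P(r)+\frac{\epsilon\delta}{e^\epsilon-1}.
\]
Multiplying by $e^{-\epsilon r}$ and integrating over $[0,1]$ yields $P(1)\le e^\epsilon P(0)+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}(b)]
In the notation of Lemma~\ref{lem:score}, $Z=\sum_iv_iS_i$, where the variables $S_i=-\frac{\pi N}{s}\tan\frac{\pi\eta_i}{2s}$ are independent and symmetric. For $2j\le N$,
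\[
\E\tan^{2j}\frac{\pi\eta_i}{2s}
=\frac{\mathrm B(j+\frac12,N+\frac12-j)}{\mathrm B(\frac12,N+\frac12)}
=\prod_{k=1}^j\frac{2k-1}{2N+1-2k}\le\frac{(2j-1)!!}{N^j}.
\]
So the even moments of $S_i$ up to order $N$ are at most those of a centered Gaussian with variance $\pi^2N/s^2$. Only even moments contribute to the multinomial expansion of $\E Z^N$, and their coefficients are nonnegative. Therefore
\[
\E Z^N\le\Big(\frac{\pi^2N\|v\|_2^2}{s^2}\Big)^{N/2}(N-1)!!\,.
\]
The AM--GM inequality gives $(N-1)!!\le(N/2)^{N/2}$, and we have $N\le2(1+\lambda)$. Thus
\[
\|Z\|_{L^N}\le\frac{\pi N\Delta_2}{\sqrt2\,s}\le\frac{\sqrt2\,\pi}{36}\cdot\frac{1+\lambda}{t}\le\frac{1+\lambda}{8t},
\]
and Lemma~\ref{lem:score} applies.
\end{proof}

For part (c) we must control the variance of the summands separately from their higher moments. The next lemma does so by a product bound of the kind used by Lata{\l}a~\cite{Latala97}.

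\begin{lemma}\label{lem:moment}
Let $N\ge4$ be even. Let $S_1,\dots,S_m$ be independent and symmetric, with $\E S_i^2\le V$ and $\E S_i^k\le M_i^k(k!)^{3/4}$ for all even $k$ with $4\le k\le N$. If $w\in\R^m$ and $K>0$ satisfy
\[
V\|w\|_2^2\le K^2N\qquad\text{and}\qquad\sum_iM_i^4w_i^4\le K^4N,
\]
then $\|\sum_iw_iS_i\|_{L^N}\le4KN$.
\end{lemma}

\begin{proof}
By scaling $w$, we may assume $K=\frac12$. Every term in the multinomial expansion of the $N$th moment is nonnegative, so
\[
\frac1{N!}\,\E\Big(\sum_iw_iS_i\Big)^N\le\prod_i\ \sum_{0\le k\le N,\ k\text{ even}}\frac{w_i^k\,\E S_i^k}{k!}.
\]
For $y\ge0$, the inequality $(2y)^{4j}/j!\le e^{16y^4}$ gives $y^j/(j!)^{1/4}\le2^{-j}e^{4y^4}$. Hence
\[
\sum_{k\ge4}\frac{y^k}{(k!)^{1/4}}\le y^4\sum_{j\ge0}\frac{y^j}{(j!)^{1/4}}\le2y^4e^{4y^4}.
\]
With $y=M_i|w_i|$, the $i$th factor is therefore at most $1+Vw_i^2+2y^4e^{4y^4}\le\exp(Vw_i^2+6y^4)$. The product is at most $\exp(N/4+6N/16)\le2^N$. Since $N!\le N^N$, the norm is at most $2N=4KN$.
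\end{proof}

\begin{lemma}\label{lem:noise}
Let $2<p\le\infty$, let $N$ be a positive multiple of 4, and let $\omega_1,\dots,\omega_m>0$ sum to 1. Put $\theta_i=\min\{1,\sqrt N\omega_i^\kappa\}$. There is a random vector $\xi$ with a Lipschitz density $f$ supported in $[-3,3]^m$ such that
\[
\|\partial_wf(\xi)/f(\xi)\|_{L^N}\le204N
\]
for every vector $w=(\theta_1v_1,\dots,\theta_mv_m)$ with $\|v\|_p\le1$.
\end{lemma}

\begin{proof}
By H\"older's inequality, every such $w$ satisfies
\begin{equation}\label{eq:w}
\|w\|_\infty\le\|w\|_p\le1,\qquad\|w\|_2^2\le N\sum_i\omega_i^{1-2/p}v_i^2\le N .
\end{equation}
Let $X$ have density $\rho(x)\propto(1-x^4)_+^{2N}$, and let $S=\rho'(X)/\rho(X)=-8NX^3/(1-X^4)$. The variable $X^4$ has the beta distribution with parameters $\frac14$ and $2N+1$. For $4\le4j\le N$, expanding the beta functions as ratios of gamma functions gives
\[
\E S^{4j}=(8N)^{4j}\,\frac{\mathrm B(\frac14+3j,\,2N+1-4j)}{\mathrm B(\frac14,\,2N+1)}
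\le(8N)^{4j}\,\frac{(3j)^{3j}(3N)^j}{N^{4j}} .
\]
Taking $j=\lceil k/4\rceil$, we obtain
\begin{equation}\label{eq:rho}
\|S\|_{L^k}\le24\,k^{3/4}N^{1/4}\qquad\text{for }k=1,\dots,N.
\end{equation}

\paragraph{Case 1: $p\le4$.}
Let $X_0$ be independent of $X$, with density $\rho_0(x)=\frac{15}{16}(1-x^2)_+^2$. The variable $S_0=\rho_0'(X_0)/\rho_0(X_0)$ has $\E S_0^2=10$. Let the $\xi_i$ be independent copies of $X+X_0$. Their density $\phi=\rho*\rho_0$ is even, continuously differentiable, and supported in $[-2,2]$. Since $\phi'=\rho'*\rho_0=\rho*\rho_0'$, we have the classical identity~\cite{Blachman65}
\[
(\phi'/\phi)(X+X_0)=\E[S\mid X+X_0]=\E[S_0\mid X+X_0].
\]
Apply Jensen's inequality to both conditional expectations, and use~\eqref{eq:rho} and $k^k\le e^kk!$. It follows that the variables $S_i=(\phi'/\phi)(\xi_i)$, $1\le i\le m$, satisfy the moment hypotheses of Lemma~\ref{lem:moment} with $V=10$ and $M_i=51N^{1/4}$. By~\eqref{eq:w} and $\|w\|_4\le\|w\|_p\le1$, we may take $K=51$. Since $\partial_wf(\xi)/f(\xi)=\sum_iw_iS_i$, the claim follows.

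\paragraph{Case 2: $p>4$.}
Define
\[
\tau_i=\min\{1,\sqrt{N\omega_i}\},\qquad y(x)=(1-x^2)_+,\qquad
\phi_i=(y^2+\tau_i)^2,\qquad z_i(r)=\int_{-r}^r\phi_i .
\]
Draw the radius $R=2+X\in[1,3]$. Given $R$, draw the $\xi_i$ independently with density $\phi_i/z_i(R)$ on $[-R,R]$.

We first bound the contribution of the coordinates. The function $\psi_i=\phi_i'/\phi_i=-8xy/(y^2+\tau_i)$ is odd, and $|\psi_i|\le4/\sqrt{\tau_i}$. For $r\ge1$,
\[
z_i(r)\ge\int y^4=\frac{256}{315},\qquad
\int_{-r}^r\psi_i^2\phi_i=64\int x^2y^2=\frac{1024}{105}.
\]
So, given $R$, the variables $\psi_i(\xi_i)$ satisfy the moment hypotheses of Lemma~\ref{lem:moment} with $V=12$ and $M_i=4/\sqrt{\tau_i}$. By~\eqref{eq:w} and H\"older's inequality, which here uses $p>4$,
\[
\sum_i\frac{w_i^4}{\tau_i^2}\le\sum_iw_i^4+\sum_i\frac{w_i^4}{N\omega_i}
\le N+N\sum_i\omega_i^{1-4/p}v_i^4\le2N .
\]
We may therefore take $K=5$. Averaging over $R$ gives
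\begin{equation}\label{eq:coords}
\Big\|\sum_iw_i\psi_i(\xi_i)\Big\|_{L^N}\le20N .
\end{equation}

We next bound the contribution of the radius. Let $h(r)=\rho(r-2)/\prod_iz_i(r)$ on $[1,3]$, and let $h=0$ elsewhere. This function is continuously differentiable. For $r\ge1$ we have $z_i'(r)=2\tau_i^2$, and $\sum_i\tau_i^2\le N$, so $0\le\sum_iz_i'(r)/z_i(r)\le3N$. Together with~\eqref{eq:rho}, this gives
\begin{equation}\label{eq:radius}
\|h'(R)/h(R)\|_{L^N}\le24N+3N=27N .
\end{equation}

To combine the two bounds, put $\Phi(x)=\prod_i\phi_i(x_i)$. The pair $(\xi,R)$ has joint density $\Phi(x)h(r)\mathbf 1\{\|x\|_\infty\le r\}$. Thus $f(x)=\Phi(x)\int_{\|x\|_\infty}^\infty h(r)\,dr$, which is Lipschitz and supported in $[-3,3]^m$. Using $\|w\|_\infty\le1$ and $h(a)\le\int_a^\infty|h'|$, we find that for almost every $x$,
\[
|\partial_wf(x)|\le\Phi(x)\int_{\|x\|_\infty}^\infty\Big(\Big|\sum_iw_i\psi_i(x_i)\Big|\,h(r)+|h'(r)|\Big)dr .
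\]
Since $h'$ vanishes wherever $h$ does, this says that
\[
\frac{|\partial_wf(\xi)|}{f(\xi)}\le\E\Big[\,\Big|\sum_iw_i\psi_i(\xi_i)\Big|+\frac{|h'(R)|}{h(R)}\ \Big|\ \xi\Big].
\]
By Jensen's inequality, \eqref{eq:coords} and~\eqref{eq:radius}, the $L^N$ norm of the left side is at most $47N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}(c)]
Let $N$ be the least multiple of 4 with $N\ge1+\lambda$, so that $N\le4(1+\lambda)$. Take $\xi$ and $\theta$ from Lemma~\ref{lem:noise}, let $C=32\cdot204$, and set
\[
\eta_i=\frac{Ct\Delta_p}{\theta_i}\,\xi_i,\qquad s_i=\frac{3Ct\Delta_p}{\theta_i}.
\]
Since $1/\theta_i\le1+\omega_i^{-\kappa}/\sqrt{1+\lambda}$, the margins are as claimed with $C_0=3C$.

Let $\|v\|_p\le\Delta_p$. Shifting $\eta$ by $v$ amounts to shifting $\xi$ by $w/(Ct)$, where $w_i=\theta_iv_i/\Delta_p$. By Lemma~\ref{lem:noise}, the logarithmic derivative of $f$ along this shift has $L^N$ norm at most $204N/(Ct)\le(1+\lambda)/(8t)$. Lemma~\ref{lem:score}, applied to $\xi$, now gives~\eqref{eq:shift}.
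\end{proof}

\section{Omitted proofs from Section~\ref{sec:multi} about the lower bound}\label{app:lower}

\begin{lemma}\label{lem:slack}
Let $\mu$ be safe, and let $D$ be $\Delta$-deep in coordinate $i$. The slack $Z=b(D)_i-\langle a_i,\mu(D)\rangle$ satisfies $\E Z\ge(T-\frac12)\Delta$ and $\Pr[Z\ge(2T-1)\Delta]\ge\delta$.
\end{lemma}

\begin{proof}
Let $D=D^0,\dots,D^{2T-1}$ be the chain in the definition of depth. Put $E_k=\{x:\langle a_i,x\rangle>b(D)_i-k\Delta\}$. Feasibility gives $\Pr[\mu(D^k)\in E_k]=0$.

Fix $1\le j\le T$. Applying~\eqref{eq:group} to $D$ and $D^j$ shows that $\Pr[Z\ge j\Delta]\ge1-\delta_j$. Next let $k=2T-j$. Applying~\eqref{eq:group} to $D^{T-j}$ and $D^k$, which are $T$ steps apart, gives $\Pr[\mu(D^{T-j})\in E_k]\le\delta_T\le\frac12$. We apply~\eqref{eq:group} once more, to the complement of $E_k$:
\[
\delta_T\le\tfrac12\le\Pr[\mu(D^{T-j})\notin E_k]\le e^{(T-j)\epsilon}\Pr[Z\ge k\Delta]+\delta_{T-j}.
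\]
Since $\delta_T=e^{(T-j)\epsilon}\delta_j+\delta_{T-j}$, it follows that $\Pr[Z\ge(2T-j)\Delta]\ge\delta_j$. The case $j=1$ is the second claim.

We have shown that $\Pr[Z\ge j\Delta]+\Pr[Z\ge(2T-j)\Delta]\ge1$ for $1\le j\le T$. As $Z\ge0$,
\[
\E Z\ge\Delta\sum_{j=1}^{2T-1}\Pr[Z\ge j\Delta]\ge\big(T-\tfrac12\big)\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use the same family of instances. Fix a nonzero $u\in U$ with support $I$, and a number $M\ge2T\Delta$. A record is a pair consisting of a \emph{value} in $\{v\in\R^I:\|v\|_p\le\Delta\}$ and a positive integer \emph{label}. Let $b(D)_I$ be the sum of the values in $D$, with each coordinate clipped to $[-M,M]$.

The rows indexed by $I$ are linearly independent, so the submatrix $A_I$ has a right inverse $A_I^+$. For $i\notin I$, let $b(D)_i$ be the constant $\max\{\langle a_i,A_I^+y\rangle:y\in[-M,M]^I\}$. Clipping does not increase coordinatewise differences, so $\Delta_p=\Delta$. The point $A_I^+(-M,\dots,-M)$ verifies Assumption~\ref{as:common}.

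Let $g(x)=L\langle A^\top u,x\rangle$, which is $L$-Lipschitz. The point $A_I^+b(D)_I$ is feasible and makes every constraint in $I$ tight. Hence $\OPT(b(D))=L\langle u,b(D)\rangle$, and the loss of a feasible point $x$ is
\begin{equation}\label{eq:exact}
L\sum_{i\in I}u_i\,\big|b(D)_i-\langle a_i,x\rangle\big| .
\end{equation}

\paragraph{Part (a).}
Choose $u$ with $\|u\|_1=\alpha(A)$. The empty database is $\Delta$-deep in each coordinate $i\in I$, as we see by adding records of value $-\Delta e_i$ one at a time. Lemma~\ref{lem:slack} and~\eqref{eq:exact} give the bound.

\paragraph{Part (b): parameters.}
Write $\beta=\beta_p(A)$. We may use the harder of two instances, so by part (a) it suffices to prove a lower bound of order $TL\Delta\beta/\sqrt{1+\lambda}$. Choose $u\in U$ with $\|u\|_\gamma=\beta$. Set $c=1/200$ and $Q=200(1+\lambda)$, and for $i\in I$ set
\[
\omega_i=(u_i/\beta)^\gamma,\qquad v_i=\Delta\omega_i^{1/p},\qquad w_i=\sqrt{Q\omega_i}.
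\]
Then $\sum_i\omega_i=1$, $\|v\|_p=\Delta$, and $u_i=\beta\omega_i^{3/2-1/p}$. Let $G=\{i\in I:w_i\le c\}$.

For $i\in I\setminus G$ we have $u_i\ge\beta\omega_i^{3/2}\ge c\beta\omega_i/\sqrt Q$. So if $\sum_{i\in G}\omega_i<\frac12$, then $\alpha(A)\ge c\beta/(2\sqrt Q)$, and part (a) finishes the proof. We may thus assume that
\[
W:=\sum_{i\in G}w_i^2\ge Q/2,\qquad\text{which implies}\qquad e^{\lambda-W/32}\le e^{-3}<0.05 .
\]

For $i\in G$, draw independent integers $J_i$ with $\Pr[J_i=j]=\tanh(w_i/2)e^{-w_i|j|}$. Draw $\sigma\in\{-1,1\}^G$ uniformly and independently of $J$, and let $J'=J+\sigma$. Fix $M$ so large that the event
\[
\mathcal C=\{T v_i|J_i'|\le M\text{ for all }i\in G\}
\]
has probability at least $1-c$. This determines the instance. Suppose, for a contradiction, that a safe mechanism $\mu$ has expected loss at most $c^2TL\Delta\beta/(2\sqrt Q)$ on every database.

\paragraph{Part (b): hiding the added records.}
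The mechanism sees all of $D$ and not just $b(D)$, so we average over databases that have the same sum. For $z\in\Z^G$, let $v\circ z\in\R^I$ have coordinates $v_iz_i$ on $G$ and zero elsewhere. Fix a database $D_z$ with odd labels whose values sum to $v\circ z$.

Given $y\in\Z^G$ and a family $H=(H_\zeta)$ of positive integers indexed by $\zeta\in\{-1,1\}^G$, define
\[
D(y,H)=\big\{(v\circ\zeta,\,2j):\zeta\in\{-1,1\}^G,\ 1\le j\le H_\zeta\big\}\ \cup\ D_{Ty-\sum_\zeta H_\zeta\zeta}.
\]
The values in $D(y,H)$ sum to $T(v\circ y)$. Moreover, $D(y+\zeta,H+Te_\zeta)$ is $D(y,H)$ with $T$ records added.

Let $\nu(y)=\mu(D(y,H))$, where the $H_\zeta$ are drawn afresh, independently and uniformly from $\{1,\dots,20T\}$. The total variation distance between $H$ and $H+Te_\zeta$ is $1/20$. So~\eqref{eq:group} gives, for all $y$, $\zeta$ and $E$,
\begin{equation}\label{eq:nu}
\Pr[\nu(y+\zeta)\in E]\le e^\lambda\Pr[\nu(y)\in E]+0.55 .
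\end{equation}

\paragraph{Part (b): privacy limits the correlation.}
Define
\[
F(x,\sigma)=\sum_{i\in G}w_i\sigma_i\sgn\langle a_i,x\rangle .
\]
The output $\nu(J)$ is independent of $\sigma$, so Hoeffding's inequality gives $\Pr[F(\nu(J),\sigma)\ge W/4]\le e^{-W/32}$. We apply~\eqref{eq:nu} for each value of $(J,\sigma)$ and average:
\begin{equation}\label{eq:sound}
\Pr[F(\nu(J'),\sigma)\ge W/4]\le e^{\lambda-W/32}+0.55<0.6 .
\end{equation}

\paragraph{Part (b): accuracy forces the correlation.}
Let $Y_i=\langle a_i,\nu(J')\rangle/(Tv_i)$ for $i\in G$. On $\mathcal C$ no clipping occurs. Since $u_iv_i=\Delta\beta w_i^3/Q^{3/2}$, Equation~\eqref{eq:exact} and the assumed bound on the loss imply
\begin{equation}\label{eq:acc}
\E\Big[\mathbf 1_{\mathcal C}\sum_{i\in G}w_i^3\,|J_i'-Y_i|\Big]\le c^2Q/2\le c^2W .
\end{equation}
Call $i\in G$ \emph{wrong} if $J_i'Y_i\le0$, and let $W_{\mathrm{wr}}$ be the sum of $w_i^2$ over the wrong indices. A wrong index has $|J_i'-Y_i|\ge|J_i'|$, so at least one of the following occurs:
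\begin{enumerate}
\item $w_i|J_i'|\le c$. Every value of $J_i'$ has probability at most $w_i/2$, so this event has probability at most $(2c/w_i+1)w_i/2\le2c$.
\item $\mathcal C$ fails. This has probability at most $c$.
\item $\mathcal C$ holds and $w_i|J_i'-Y_i|>c$. By~\eqref{eq:acc}, the sum of $w_i^2$ over such indices has expectation at most $cW$.
\end{enumerate}
Therefore $\E W_{\mathrm{wr}}\le4cW$. By Markov's inequality, $W_{\mathrm{wr}}\le W/8$ with probability at least $1-32c=0.84$.

Now condition on $J'$ and $\nu(J')$, which determine $W_{\mathrm{wr}}$. The output $\nu(J')$ depends on $\sigma$ only through $J'$. So the $\sigma_i$ remain independent, and by Bayes' rule their means are $\sgn(J_i')\tanh w_i$. We have $\frac34w_i\le\tanh w_i\le w_i$ for $i\in G$. When $W_{\mathrm{wr}}\le W/8$, the conditional mean of $F(\nu(J'),\sigma)$ is thus
\[
\sum_{i\in G}w_i\tanh(w_i)\sgn(J_i'Y_i)\ge\tfrac34W-2W_{\mathrm{wr}}\ge\tfrac12W .
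\]
By Hoeffding's inequality, the conditional probability that $F(\nu(J'),\sigma)<W/4$ is then at most $e^{-W/32}<0.05$. Altogether,
\[
\Pr[F(\nu(J'),\sigma)\ge W/4]\ge0.84-0.05=0.79,
\]
which contradicts~\eqref{eq:sound}. Hence every safe mechanism has expected loss greater than $c^2TL\Delta\beta/(2\sqrt Q)$ on some database. Since $T\ge t/2$ and $Q=200(1+\lambda)$, part (b) follows.
\end{proof}

\end{document}
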